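\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}

\begin{document}

\title{\small\bf LEAST SQUARES ESTIMATION FOR FRACTIONAL ORNSTEIN-UHLENBECK PROCESSES: SELF-REFERENTIAL CASE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what happens to the fractional Ornstein-Uhlenbeck process when its drift parameter is replaced by a multiple of its own running least squares estimate. The equation becomes $dX_t=\kappa\hth_tX_tdt+dB_t$, with a gain $\kappa\in(0,1]$ and a fractional Brownian motion $B$ of index $H\in[\frac12,1)$. We find a phase transition at $\kappa=\frac{2H}{2H+1}$. Below this value $X$ changes sign forever, and above it $X$ almost surely acquires a trend. At the critical gain the rescaled process $|X|$ converges to a Bessel process of dimension $\frac{3}{2H+1}$, and the estimator is asymptotically Student with $\frac{3}{2H+1}$ degrees of freedom. For $\kappa=1$ the estimator converges to a positive random limit, and $X$ is asymptotically a non-ergodic fractional Ornstein-Uhlenbeck process with that parameter.
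\end{abstract}

\section{Introduction}
Let $B$ be a fractional Brownian motion with Hurst index $H$. The fractional Ornstein-Uhlenbeck process with parameter $\theta$ solves
\begin{equation}\label{OU}
X_0=0;\quad dX_t=\theta X_tdt+dB_t,\quad t\geq0,
\end{equation}
and the least squares estimator (LSE) of $\theta$ is $\int_0^tX_sdX_s/\int_0^tX_s^2ds$.

We begin with what is known about this estimator. Hu and Nualart \cite{HN} treated the ergodic case $\theta<0$, with a Skorohod integral in the numerator. In the non-ergodic case $\theta>0$, with $H>\frac12$, Belfadli, Es-Sebaiy and Ouknine \cite{BEO} used the Young integral, which turns the LSE into $X_t^2/(2\int_0^tX_s^2ds)$. They proved that it is strongly consistent, and that its error multiplied by $e^{\theta t}/(2\theta)$ tends in law to the standard Cauchy distribution. El Machkouri, Es-Sebaiy and Ouknine \cite{EEO} extended this to all $H\in(0,1)$ and to other Gaussian noises, and Tanaka \cite{Tanaka} studied maximum likelihood. For $\theta=0$ the pathwise LSE is of order $1/t$ and leads to a fractional unit root law (see Sowell \cite{Sowell}, Buchmann and Chan \cite{BC}).

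In these works the estimator has no influence on the data. Our question is whether the estimator of \cite{BEO}, once it is put in the place of $\theta$, can produce the explosion that it is meant to measure. We therefore consider
\begin{equation}\label{loop}
X_0=0;\quad dX_t=\kappa\,\hth_tX_tdt+dB_t,\qquad
\hth_t=\frac{X_t^2}{2A_t},\qquad A_t=a+\int_0^tX_s^2ds .
\end{equation}
Here $\kappa\in(0,1]$ is the gain of the feedback, and the ridge constant $a>0$ removes the singularity of the LSE at $t=0$. The equation contains no true parameter.

Loops of this type occur in economics as least squares learning in self-referential models (Marcet and Sargent \cite{MS}), and they are known to be able to generate bubbles (Branch and Evans \cite{BE}). The case $\kappa=1$ is also analogous to the predictive resampling of Fong, Holmes and Walker \cite{FHW}, where one simulates from a fitted model while refitting it. We know of no earlier study of (\ref{loop}), even for Brownian noise.

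The answer depends on the position of $\kappa$ with respect to $\kappa_H=\frac{2H}{2H+1}$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
gain & order of $X_t$ & behavior of the LSE\\ \hline
$\kappa<\kappa_H$ & $t^H$ & $t\hth_t$ oscillates\\
$\kappa=\kappa_H$ & $t^H\sqrt{\log t}$ & $t\hth_t\to H+\frac12$ in probability\\
$\kappa_H<\kappa<1$ & $t^{\kappa/(2-2\kappa)}$ & $t\hth_t\to\frac1{2(1-\kappa)}$ almost surely\\
$\kappa=1$ & $e^{\Theta t}$ & $\hth_t\to\Theta\in(0,\infty)$ almost surely
\end{tabular}
\end{center}
The first three lines recall the regimes of the elephant random walk, whose critical limit is Gaussian (see Baur and Bertoin \cite{BB}). Here the critical limit is a Bessel process whose dimension depends on $H$.

Several classical ideas enter the proofs. The consistency proof in \cite{BEO} rests on the fact that a certain limit $\xi_\infty$ is Gaussian, hence nonzero. Our $\xi_\infty$ is a nonlinear functional of $B$, and we show that it is nonzero by an escape argument in the spirit of Pemantle \cite{Pemantle}. For this we split the noise into a past and an innovation, as in Hairer \cite{Hairer}. At the critical gain we use Gordin's martingale approximation \cite{Gordin}. Bessel limits for Markov chains with drift of order $1/x$ go back to Lamperti \cite{Lamperti}, and limiting drifts between those of It\^o and Stratonovich appear in Kupferman, Pavliotis and Stuart \cite{KPS}. What makes these tools work for (\ref{loop}) is a pair of exact identities, (\ref{dU}) and (\ref{dQ}).

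Section 2 collects the facts we need about the noise. Section 3 has three parts. The first gives the almost sure behavior for $\kappa\neq\kappa_H$ (Theorem \ref{as}). The second contains our main result (Theorem \ref{critical}): for $\kappa=\kappa_H$,
\[
\sqrt{\log t}\,\Big(t\hth_t-H-\frac12\Big)\law\sqrt{\frac{(1-H)(2H+1)}{6H}}\ \mathcal{S}\Big(\frac3{2H+1}\Big)\quad\mbox{as }t\to\infty,
\]
where $\mathcal S(\delta)$ is the Student distribution with $\delta$ degrees of freedom. The Cauchy law of \cite{BEO} is $\mathcal S(1)$. The third part shows that for $\kappa=1$ the process asymptotically solves (\ref{OU}) with $\theta=\Theta$ and with a new fractional Brownian motion (Theorem \ref{unit}).

\section{Preliminaries}
From now on $H\in[\frac12,1)$, and $B$ is a continuous centered Gaussian process with $B_0=0$ and $E(B_t-B_s)^2=|t-s|^{2H}$. A family of random variables \emph{has bounded moments} if it is bounded in $L^p(\Omega)$ for every $p<\infty$. The letters $c,C$ stand for positive constants that do not depend on time.

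If $x$ is continuous and $\varphi$ is of class $\mathcal C^1$, the integral $\int\varphi\,dx$ is defined pathwise, and integration by parts gives
\begin{equation}\label{ibp}
\Big|\int_s^t\varphi_udx_u\Big|\leq\Big(|\varphi_t|+\int_s^t|\varphi'_u|du\Big)\sup_{s\le u\le t}|x_u-x_s| .
\end{equation}
When $\varphi$ is positive and nonincreasing, the first factor on the right equals $\varphi_s$.

We shall work in logarithmic time, where the noise becomes
\[
\beta_\tau=\int_1^{e^\tau}s^{-H}dB_s,\qquad\tau\in\mathbb R .
\]
Let $\F_\tau$ be the completed $\sigma$-field generated by $(B_s,\ s\leq e^\tau)$. For $H>\frac12$ there is a Brownian motion $W$, with the same filtration as $B$, such that
\[
B_t=c_H\int_0^ts^{\frac12-H}\Big(\int_s^tu^{H-\frac12}(u-s)^{H-\frac32}du\Big)dW_s,
\]
with a constant $c_H>0$ (see \cite[Section 5.1.3]{Nualart}). Let $w_v=\int_1^{e^v}s^{-1/2}dW_s$, which is a two-sided Brownian motion. The substitution $u=se^y$ yields
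\begin{equation}\label{ma}
\beta_\tau-\beta_{\tau'}=\int_{\mathbb R}\big(g(\tau-v)-g(\tau'-v)\big)dw_v,\qquad
g(x)=c_H\int_0^{x}e^{-(1-H)y}(1-e^{-y})^{H-\frac32}dy,
\end{equation}
with $g=0$ on $(-\infty,0)$. For $H=\frac12$ the first formula holds with $W=B$ and $g=1_{[0,\infty)}$. In both cases $g$ is nonnegative, nondecreasing and concave on $[0,\infty)$, and it tends exponentially fast to a limit $\sigma>0$.

We draw two decompositions from (\ref{ma}). First, for $k,u\geq0$, the stochastic Fubini theorem gives
\begin{equation}\label{past}
\beta_{k+u}-\beta_k=\pi_k(u)+\int_{[0,u]}(w_{k+u-y}-w_k)\,dg(y),
\end{equation}
where $\pi_k(u)=\int_{-\infty}^k(g(k+u-v)-g(k-v))dw_v$. The process $\pi_k$ is continuous, because the other two terms are. For $u\ge1$ it has a derivative whose $L^2$ norm is $O(e^{-(1-H)u})$. Hence $\Pi_k=\sup_{u\geq0}|\pi_k(u)|$ is almost surely finite. It is $\F_k$-measurable, and its law does not depend on $k$.

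Secondly,
\begin{equation}\label{gordin}
\beta_\tau=\sigma w_\tau+G_\tau-G_0,\qquad G_\tau=\int_{-\infty}^\tau(g(\tau-v)-\sigma)dw_v .
\end{equation}
We also need $\zeta_\tau=\int_0^\infty e^{-v}(\beta_\tau-\beta_{\tau-v})dv$, which solves $d\zeta=-\zeta d\tau+d\beta$. Up to scaling, $\zeta$ is the fractional Ornstein-Uhlenbeck process of the second kind of Kaarakka and Salminen \cite{KS}. Both $G$ and $\zeta$ are continuous causal moving averages of $dw$, so $(G,\zeta)$ is an adapted, stationary and ergodic Gaussian process. We have
\begin{equation}\label{constants}
\sigma^2=\frac{\Gamma(2H+1)\Gamma(1-H)}{\Gamma(H)},\qquad E\zeta_0^2=\frac{1-H}{2H}\sigma^2,\qquad E(G_0\zeta_0)=E\zeta_0^2-\frac{\sigma^2}2 .
\end{equation}
This is immediate for $H=\frac12$. For $H>\frac12$, the covariance density $H(2H-1)|t-s|^{2H-2}$ of $dB$ shows that $d\beta$ has covariance density
\[
\gamma(x)=H(2H-1)e^{-(1-H)x}(1-e^{-x})^{2H-2}
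\]
at lag $x>0$. By (\ref{gordin}),
\[
\sigma^2=\lim_{\tau\to\infty}\frac{E\beta_\tau^2}{\tau}=2\int_0^\infty\gamma(x)dx=2H(2H-1)\,\mathrm{Beta}(1-H,2H-1).
\]
Similarly $E\zeta_0^2=\int_0^\infty e^{-x}\gamma(x)dx=H(2H-1)\mathrm{Beta}(2-H,2H-1)$. This gives the first two formulas. Finally $d(\zeta-G)=-\zeta d\tau+\sigma dw$, so It\^o's formula and stationarity give $2E[(\zeta_0-G_0)\zeta_0]=\sigma^2$, which is the third.

The squared Bessel process of dimension $\delta>0$ started at $0$ is the solution of $dV_s=\delta ds+2\sqrt{|V_s|}dw_s$, $V_0=0$. This equation is well posed for every starting point, and $V_1$ is chi-square with $\delta$ degrees of freedom (see \cite[Chapters IX and XI]{RY}). If $N\sim\mathcal N(0,1)$ is independent of $V_1$, then $N/\sqrt{V_1/\delta}$ has law $\mathcal S(\delta)$.

We use the following case of \cite[Chapter 7, Theorem 4.1]{EK}. Let $V^T=V^T_0+D^T+M^T$ be continuous semimartingales, with finite variation parts $D^T$ and local martingale parts $M^T$. Put $\varsigma_\ell^T=\inf\{s:|V^T_s|\geq\ell\}$. Suppose that, for all $s_0,\ell>0$, as $T\to\infty$,
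\begin{equation}\label{EK}
|V_0^T|+\sup_{s\leq s_0\wedge\varsigma^T_\ell}\Big(|D^T_s-\delta s|+\Big|\langle M^T\rangle_s-4\int_0^s|V_u^T|du\Big|\Big)\longrightarrow0\quad\mbox{in probability}.
\end{equation}
Then $V^T$ converges in law to $V$ in $C[0,\infty)$.

\section{Asymptotic behavior of the estimator under feedback}
Fix $a>0$ and $\kappa\in(0,1]$, and set
\[
\mu=H+\tfrac12,\qquad\lambda=\kappa\mu-H=\mu(\kappa-\kappa_H).
\]
For each path of $B$, (\ref{loop}) is an ordinary differential equation for $(X-B,A)$ with locally Lipschitz coefficients. It has a unique maximal solution, which is adapted. Since $\hth=\frac12(\log A)'$, we have
\begin{equation}\label{xi}
\xi_t:=A_t^{-\kappa/2}X_t=\int_0^tA_s^{-\kappa/2}dB_s,\qquad A_t'=A_t^\kappa\xi_t^2 .
\end{equation}
By (\ref{ibp}), $|\xi_t|\leq a^{-\kappa/2}\sup_{s\leq t}|B_s|$. As $\kappa\leq1$, the solution is therefore global. For $\kappa<1$,
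\begin{equation}\label{A}
A_t^{1-\kappa}=a^{1-\kappa}+(1-\kappa)\int_0^t\xi_s^2ds,\qquad\hth_t=\frac{\xi_t^2}{2A_t^{1-\kappa}} .
\end{equation}

For $t=e^\tau\geq1$, put
\[
Y_\tau=t^{-H}X_t,\qquad r_\tau=t^{-\mu}\sqrt{2\mu A_t},\qquad\omega_\tau=t^{-H}\sup_{t\leq s\leq et}|B_s-B_t| .
\]
The law of $\omega_\tau$ does not depend on $\tau$. We have $t\hth_t=\mu Y_\tau^2/r_\tau^2$, and (\ref{loop}) becomes
\begin{equation}\label{system}
dY_\tau=\Big(\kappa\mu\frac{Y_\tau^2}{r_\tau^2}-H\Big)Y_\tau d\tau+d\beta_\tau,\qquad dr_\tau=\mu\frac{Y_\tau^2-r_\tau^2}{r_\tau}d\tau .
\end{equation}
The monotonicity of $A$ and (\ref{ibp}) give, for $\tau,u\geq0$,
\begin{equation}\label{block}
r_{\tau+u}\geq e^{-\mu u}r_\tau,\qquad
\sup_{e^\tau\leq s\leq e^{\tau+1}}|\xi_s-\xi_{e^\tau}|\leq(2\mu)^{\kappa/2}e^{-\lambda\tau}r_\tau^{-\kappa}\omega_\tau .
\end{equation}
Note also that $\xi_{e^\tau}=(2\mu)^{\kappa/2}e^{-\lambda\tau}r_\tau^{-\kappa}Y_\tau$.

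\subsection{Almost sure behavior of the LSE}
Our first theorem locates the phase transition.

\begin{theorem}\label{as}
\begin{itemize}
\item[i)] Let $\kappa<\kappa_H$. Then $t^{-H}X_t$, $t^{-2H-1}A_t$ and $t^{2H+1}/A_t$, $t\geq1$, have bounded moments. Almost surely, $X$ takes both signs at arbitrarily large times, and
\[\liminf_{t\to\infty}t\hth_t=0,\qquad\limsup_{t\to\infty}t\hth_t\geq H+\tfrac12 .\]
\item[ii)] Let $\kappa_H<\kappa<1$. Almost surely, $t\hth_t\to\frac1{2(1-\kappa)}$ and $t^{-\kappa/(2-2\kappa)}X_t$ has a finite nonzero limit.
\item[iii)] Let $\kappa=1$. Almost surely, $\hth_t$ has a limit $\Theta\in(0,\infty)$ and $e^{-\Theta t}X_t$ has a finite nonzero limit.
\end{itemize}
\end{theorem}

The proof relies on two lemmas. The first bounds the denominator of the LSE from below. The second bounds from below the probability of leaving a bounded region. For $K\geq1$ and an integer $k\geq0$, let
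\[
\Omega_k(K)=\{|Y_k|\leq K,\ K^{-1}\leq r_k\leq K,\ \Pi_k\leq K\}\in\F_k .
\]

\begin{lemma}\label{lower}
For every $\kappa\in(0,1]$, the family $(1/r_\tau)_{\tau\geq0}$ has bounded moments.
\end{lemma}

\begin{lemma}\label{escape}
For every $K\geq1$ there is $c>0$ such that, for all $k$, almost surely on $\Omega_k(K)$:
\begin{itemize}
\item[i)] $P(Y_{k+u}>0\mbox{ for some }u\in[0,1]\mid\F_k)\geq c$;
\item[ii)] if $\lambda=0$, then $P(Y_{k+u}>K\mbox{ for all }u\in[1,L]\mid\F_k)\geq cL^{-1/2}$ for all $L\geq1$;
\item[iii)] if $\lambda>0$, then $P(\lim_{\tau\to\infty}Y_\tau=+\infty\mid\F_k)\geq c$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lower}]
Fix an integer $k\geq0$ and let $t=e^k$. For $s\in[1,e]$ put
\[
\widetilde B_s=t^{-H}(B_{ts}-B_t),\qquad\varphi_s=(A_{ts}/A_t)^{\kappa/2},\qquad x_s=t^{-H}A_t^{\kappa/2}\xi_{ts}.
\]
Then $dx=\varphi^{-1}d\widetilde B$ and $t^{-H}X_{ts}=\varphi_sx_s$. Let $h_k$ be the $\frac13$-H\"older seminorm of $\widetilde B$ on $[1,e]$, so that $\omega_k\leq2h_k$. Let $S=\sup_{[1,e]}|x|$.

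Suppose that $r_{k+1}\leq er_k$. Then $A_{et}\leq e^{2\mu+2}A_t$, so the nondecreasing function $\varphi$ takes its values in $[1,e^3]$. Applying (\ref{ibp}) to $d\widetilde B=\varphi\,dx$ and to $dx=\varphi^{-1}d\widetilde B$, we get
\[
\omega_k\leq4e^3S,\qquad|x_s-x_{s'}|\leq h_k|s-s'|^{1/3}.
\]
Thus $|x|\geq S/2$ on an interval of length $\min\{\frac12,(S/(2h_k))^3\}$, and
\[
r_{k+1}^2\geq2\mu e^{-2\mu}\int_1^ex_s^2ds\geq c\,\omega_k^5h_k^{-3}.
\]
Consequently, whether or not $r_{k+1}\leq er_k$,
\[
r_{k+1}^{-1}\leq e^{-1}r_k^{-1}+C\omega_k^{-5/2}h_k^{3/2}.
\]
The law of $(\omega_k,h_k)$ does not depend on $k$, and $h_0$ has all moments. Moreover $P(\omega_0\leq\varepsilon)\leq C_n\varepsilon^n$ for every $n$, because the values of $\widetilde B$ at $n$ distinct points of $(1,e]$ have a bounded joint density. Hence $\|r_{k+1}^{-1}\|_p\leq e^{-1}\|r_k^{-1}\|_p+C_p$. Since $r_0\geq\sqrt{2\mu a}$, the claim follows at integer times, and then at all times by (\ref{block}).
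\end{proof}

\begin{proof}[Proof of Lemma \ref{escape}]
Let $U=Y-\kappa r$. From (\ref{system}),
\begin{equation}\label{dU}
dU_\tau=\Big(\lambda Y_\tau+\kappa\mu\frac{(Y_\tau-r_\tau)^2(Y_\tau+r_\tau)}{r_\tau^2}\Big)d\tau+d\beta_\tau .
\end{equation}
Since $Y\geq U$, the drift is at least $\lambda U$ whenever $\lambda\geq0$ and $U\geq0$. We shall make $U$ positive by a short push of the noise, and then use this comparison.

Fix $J_0\geq K+1$, with also $J_0\geq1+\sigma/\lambda$ if $\lambda>0$. Put $J=J_0+3K+1+2\sigma$ and $b_u=\beta_{k+u}-\beta_k$. The two drifts in (\ref{system}) are bounded by some $M$ on the rectangle
\[
\{|y|\leq2K+2J+\sigma+1,\ (2K)^{-1}\leq r\leq2K\}.
\]
Choose $\varepsilon\in(0,1)$ with $M\varepsilon<1/(2K)$. On $\Omega_k(K)$, if $\sup_{[0,\varepsilon]}|b|\leq K+2J+\sigma$, then $(Y,r)$ cannot leave the rectangle during $[k,k+\varepsilon]$. In that case
\begin{equation}\label{push}
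U_{k+\varepsilon}\geq U_k+b_\varepsilon-1\geq b_\varepsilon-2K-1 .
\end{equation}

Let $\ell=2J/g(\varepsilon)$ and $\widetilde w_v=w_{k+v}-w_k$. For $j\in\{0,1\}$ and $L\in[1,\infty]$, consider the event
\[
E_{j,L}=\{-1\leq\widetilde w_v\leq\ell+1\mbox{ for }0\le v\le\varepsilon,\quad\widetilde w_v\geq\ell-jv\mbox{ for }\varepsilon/2\le v\le L\}.
\]
It is independent of $\F_k$. With positive probability, $\widetilde w$ stays in $[-1,\ell+1]$ on $[0,\varepsilon]$ and above $\ell+\frac12$ on $[\varepsilon/2,\varepsilon]$. The Markov property at time $\varepsilon$ and the classical formulas for the crossing of a line by Brownian motion then give
\[
P(E_{0,L})\geq cL^{-1/2},\qquad P(E_{1,\infty})\geq c .
\]

We now work on $\Omega_k(K)\cap E_{j,L}$. By (\ref{past}), $|b_u|\leq K+(\ell+1)g(\varepsilon)\leq K+2J+\sigma$ on $[0,\varepsilon]$, so (\ref{push}) holds. By concavity, $g(\varepsilon/2)\geq g(\varepsilon)/2$. Hence, for $\varepsilon\leq u\leq L$,
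\[
b_u\geq-K+\ell g(u-\varepsilon/2)-\sigma(1+ju)\geq J-K-\sigma(1+ju).
\]
Together with (\ref{push}), this gives
\begin{equation}\label{bbar}
\bar b_u:=U_{k+\varepsilon}+b_u-b_\varepsilon\geq J_0-j\sigma(u-\varepsilon),\qquad\varepsilon\leq u\leq L .
\end{equation}
In particular $Y_{k+\varepsilon}\geq U_{k+\varepsilon}\geq J_0$, which proves i).

Let $\lambda\geq0$. Up to the first zero of $U$ after $k+\varepsilon$, (\ref{dU}) and an integration by parts yield
\[
e^{-\lambda(u-\varepsilon)}U_{k+u}\geq e^{-\lambda(u-\varepsilon)}\bar b_u+\lambda\int_\varepsilon^ue^{-\lambda(v-\varepsilon)}\bar b_vdv .
\]
By (\ref{bbar}), the right-hand side is at least $K+1$ if $\lambda=0$ and $j=0$. It is at least $J_0-\sigma/\lambda\geq1$ if $\lambda>0$ and $j=1$. In both cases $U$ cannot reach zero, so the inequality holds for all $u\in[\varepsilon,L]$. This proves ii) and iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{as}]
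We use L\'evy's zero-one law in the following form. Suppose that an event $\Lambda\in\sigma(B)$ satisfies $P(\Lambda\mid\F_k)\geq c1_{\Omega_k(K)}$ for all large $k$. Then, almost surely on $\Lambda^c$, only finitely many $\Omega_k(K)$ occur, so that
\begin{equation}\label{levy}
P(\Lambda^c\cap\Omega_k(K))\longrightarrow0\quad\mbox{as }k\to\infty .
\end{equation}

\emph{The case $\lambda<0$.} By (\ref{block}) and Lemma \ref{lower}, $t^\lambda\sup_{s\leq t}|\xi_s|$ has bounded moments for $t\geq1$. Since $1-2\lambda=2\mu(1-\kappa)$, (\ref{A}) shows that $t^{-2\mu}A_t$ has bounded moments. So does $t^{-H}X_t=(t^{-2\mu}A_t)^{\kappa/2}t^\lambda\xi_t$. The third family in i) is covered by Lemma \ref{lower}.

It follows that $\inf_kP(\Omega_k(K))\to1$ as $K\to\infty$. By Lemma \ref{escape} i), (\ref{levy}) applies to $\Lambda=\{Y_\tau>0\mbox{ for some }\tau\geq n\}$, and so $P(\Lambda)=1$ for every $n$. Changing $B$ into $-B$ changes $X$ into $-X$. Hence $X$ takes both signs at arbitrarily large times, and $\liminf t\hth_t=0$. Finally, the moment bounds, the Borel-Cantelli lemma and the monotonicity of $A$ give
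\[
\frac1{\log t}\int_1^t\hth_sds=\frac{\log(A_t/A_1)}{2\log t}\longrightarrow\mu\quad\mbox{almost surely},
\]
whence $\limsup t\hth_t\geq\mu$.

\emph{The case $\lambda>0$.} By (\ref{block}) and Lemma \ref{lower}, $\xi_t$ converges almost surely to a finite limit $\xi_\infty$. We claim that $\mathcal Z=\{\xi_\infty=0\}$ has probability zero.

Let $\alpha=\kappa-\lambda/(2\mu)=(\kappa+\kappa_H)/2\in(0,1)$. On $\mathcal Z$, the two inequalities in (\ref{block}) give
\[
|Y_\tau|\leq\sum_{j\geq0}e^{-\lambda j}\Big(\frac{r_\tau}{r_{\tau+j}}\Big)^\kappa\omega_{\tau+j}\leq r_\tau^\alpha\Psi_\tau,
\qquad\Psi_\tau=\sum_{j\geq0}e^{-\lambda j/2}r_{\tau+j}^{-\alpha}\omega_{\tau+j}.
\]
The family $\Psi$ has bounded moments. By Young's inequality, $Y_\tau^2\leq\frac12r_\tau^2+C\Psi_\tau^{2/(1-\alpha)}$ on $\mathcal Z$. As $(r^2)'=2\mu(Y^2-r^2)$, we obtain
\[
r_\tau^2\leq r_0^2+C\int_0^\tau e^{-\mu(\tau-u)}\Psi_u^{2/(1-\alpha)}du\quad\mbox{on }\mathcal Z .
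\]
Therefore the family $(|Y_\tau|+r_\tau)1_{\mathcal Z}$ is tight. This has two consequences. First, with Lemma \ref{lower}, $\sup_kP(\mathcal Z\setminus\Omega_k(K))\to0$ as $K\to\infty$. Secondly, $\mathcal Z$ is almost surely disjoint from $\Lambda=\{Y_\tau\to+\infty\}$, so Lemma \ref{escape} iii) and (\ref{levy}) give $P(\mathcal Z\cap\Omega_k(K))\to0$ for each $K$. The claim follows.

Assertion ii) is now a consequence of (\ref{A}) and $X_t=A_t^{\kappa/2}\xi_t$, since $A_t^{1-\kappa}\sim(1-\kappa)\xi_\infty^2t$.

If $\kappa=1$, then $\hth_t=\xi_t^2/2\to\Theta:=\xi_\infty^2/2>0$, and $\sqrt{A_t}=\sqrt a\exp\int_0^t\hth_sds=e^{(\Theta+o(1))t}$. Almost surely $B_t=o(t)$, so an integration by parts in (\ref{xi}) gives
\begin{equation}\label{tail}
\sqrt{A_t}(\xi_\infty-\xi_t)=\int_0^\infty\hth_{t+u}\exp\Big(-\int_t^{t+u}\hth_sds\Big)(B_{t+u}-B_t)du=O(t).
\end{equation}
Hence, almost surely,
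\begin{equation}\label{rate}
|\xi_t-\xi_\infty|+|\hth_t-\Theta|=O(e^{-\Theta t/2}).
\end{equation}
Thus $e^{-\Theta t}X_t=\sqrt a\,\xi_t\exp\int_0^t(\hth_s-\Theta)ds$ has a finite nonzero limit.
\end{proof}

\begin{remark}
The limit $\Theta$ is not a constant; in fact it is unbounded. In the proof of Lemma \ref{escape}, take $\kappa=1$, $k=0$, and $K$ such that $P(\Omega_0(K))>0$. On $\Omega_0(K)\cap E_{1,\infty}$ we have $r_\varepsilon\le2K$, and $Y>r$ after time $\varepsilon$, so that $r$ increases. Hence $\psi_u=e^{-(u-\varepsilon)/2}r_\varepsilon/r_u$ decreases and $\int_\varepsilon^\infty\psi_udu\leq2$. By (\ref{bbar}) and an integration by parts,
\[
\xi_\infty=\frac{\sqrt{2\mu}\,e^{-\varepsilon/2}}{r_\varepsilon}\Big(Y_\varepsilon+\int_\varepsilon^\infty\psi_ud\beta_u\Big)\geq\frac{J_0-2\sigma}{4K},
\]
and $J_0$ can be taken as large as we wish.
\end{remark}

\subsection{Asymptotic distribution of the LSE at the critical gain}
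In this subsection $\kappa=\kappa_H$. Thus $\lambda=0$, $\kappa\mu=H$ and $2\mu(1-\kappa)=1$.

\begin{theorem}\label{critical}
Let $\kappa=\frac{2H}{2H+1}$ and $\delta=\frac3{2H+1}$, and let $\sigma$ be given by (\ref{constants}). As $t\to\infty$, the process
\[
\bigg(\frac{|X_{t^s}|}{(2H+1)\,\sigma\,t^{Hs}\sqrt{\log t}}\bigg)_{s\geq0}
\]
converges in law in $C[0,\infty)$ to the Bessel process of dimension $\delta$ started at $0$. Moreover,
\[
\sqrt{\log t}\,\Big(t\hth_t-H-\frac12\Big)\law\sqrt{\frac{(1-H)(2H+1)}{6H}}\ \mathcal S(\delta).
\]
\end{theorem}

By the second assertion, $\kappa\hth_t$ is equivalent to $H/t$ in probability. With the coefficient $H/t$ itself one would have $dY=d\beta$, and $X_t/(t^H\sqrt{\log t})$ would tend to $\mathcal N(0,\sigma^2)$. So the vanishing fluctuations of the estimator change both the scale and the shape of the limit.

To prepare the proof, put
\[
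z=|Y|-r,\qquad q=\frac{Y^2-r^2}{r},\qquad f=H\frac{Y}{r}\,q .
\]
Then (\ref{system}) reads $dY=fd\tau+d\beta$, $dr=\mu q\,d\tau$. Put also $m=Yr^{-\kappa}$ and $\rho=r^{1-\kappa}$, so that
\[
dm=r^{-\kappa}d\beta,\qquad(\rho^2)'=m^2-\rho^2 .
\]
With the convention $m_u=\rho_0$ for $u<0$, the last equation gives
\begin{equation}\label{rho}
\rho_\tau^2=\int_0^\infty e^{-v}m_{\tau-v}^2dv .
\end{equation}
Let $\Delta_\tau(v)=r_\tau^\kappa(m_\tau-m_{\tau-v})$ and $I_j(\tau)=\int_0^\infty e^{-v}\Delta_\tau(v)^jdv$ for $j=1,2$. Multiplying (\ref{rho}) by $r_\tau^{2\kappa}$, we get $r_\tau^2=\int_0^\infty e^{-v}(Y_\tau-\Delta_\tau(v))^2dv$. The triangle inequality in $L^2(e^{-v}dv)$ and the expansion of the square give
\begin{equation}\label{zq}
z^2\leq I_2,\qquad q=2\frac YrI_1-\frac{I_2}r .
\end{equation}
The next two lemmas identify $q$ and $f$ when $r$ is large, and show that $r$ is large most of the time.

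\begin{lemma}\label{fast}
\begin{itemize}
\item[i)] The families $I_1$, $I_2$, $z$, $q$ and $f$, indexed by $\tau\geq0$, have bounded moments.
\item[ii)] Let $\tau\to\infty$ along a deterministic sequence on which $r_\tau\to\infty$ in probability. Then $I_1(\tau)-\zeta_\tau$, $q_\tau^2-4\zeta_\tau^2$ and $f_\tau-2H\zeta_\tau$ tend to $0$ in every $L^p(\Omega)$, $p<\infty$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{null}
For every $K_0>0$, we have $\frac1T\int_0^TP(r_\tau\leq K_0)d\tau\to0$ as $T\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{fast}]
By (\ref{block}), $\sup_{u\le u'\le u+1}|m_{u'}-m_u|\leq r_u^{-\kappa}\omega_u$ for $u\geq0$. The variables $Y_0,r_0,m_0,\rho_0$ have all moments, by (\ref{A}) and the bound on $\xi$ that precedes it. With Lemma \ref{lower} we get
\[
\|m_\tau-m_{\tau-v}\|_p\leq C_p(1+v),\qquad\tau,v\geq0 .
\]
By (\ref{rho}), $(\rho_\tau-|m_\tau|)^2\leq\int_0^\infty e^{-v}(m_\tau-m_{\tau-v})^2dv$, so $\rho-|m|$ has bounded moments. Hence $\|\rho_\tau-\rho_u\|_p\leq C_p(1+\tau-u)$ for $0\leq u\leq\tau$. Since
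\[
(r_\tau/r_u)^\kappa=(\rho_\tau/\rho_u)^{2H}\leq(1+|\rho_\tau-\rho_u|/\rho_u)^2,
\]
Lemma \ref{lower} and H\"older's inequality yield $\|(r_\tau/r_u)^\kappa\|_p\leq C_p(1+\tau-u)^2$.

For $v\leq\tau$ we have
\[
|\Delta_\tau(v)|\leq\sum_{j=0}^{\lfloor v\rfloor}(r_\tau/r_{\tau-v+j})^\kappa\omega_{\tau-v+j}.
\]
For $v>\tau$ we have $\Delta_\tau(v)=\Delta_\tau(\tau)+(r_\tau/r_0)^\kappa(Y_0-r_0)$. In both cases,
\begin{equation}\label{Delta}
\|\Delta_\tau(v)\|_p\leq C_p(1+v)^3 .
\end{equation}
So $I_1$ and $I_2$ have bounded moments. The rest of i) follows from (\ref{zq}), Lemma \ref{lower} and $|Y|/r=1+z/r$.

We turn to ii). Fix $v$. For $\tau\geq v$,
\[
\Delta_\tau(v)-(\beta_\tau-\beta_{\tau-v})=\int_{\tau-v}^\tau\varphi_ud\beta_u,\qquad\varphi_u=(r_\tau/r_u)^\kappa-1 .
\]
The total variation $L_\tau=\mu\int_{\tau-v}^\tau|q_u|du$ of $r$ on $[\tau-v,\tau]$ is tight, by i). We have $\varphi_\tau=0$ and, on $\{r_\tau>L_\tau\}$,
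\[
\int_{\tau-v}^\tau|\varphi'_u|du\leq\kappa\,r_\tau^\kappa(r_\tau-L_\tau)^{-\kappa-1}L_\tau .
\]
So this integral tends to $0$ in probability. By (\ref{ibp}) and the stationarity of the increments of $\beta$, so does $\Delta_\tau(v)-(\beta_\tau-\beta_{\tau-v})$. The bound (\ref{Delta}) upgrades this to convergence in every $L^p$ and allows us to integrate against $e^{-v}dv$. Thus $I_1(\tau)-\zeta_\tau\to0$ in every $L^p$. Since $Y_\tau^2/r_\tau^2\to1$ and $I_2(\tau)/r_\tau\to0$ in probability, the other two limits follow from (\ref{zq}) and i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{null}]
Fix $K\geq1$ and an integer $L\geq1$. Let $\Lambda_k$ be the event that $\Omega_k(K)$ occurs and none of $\Omega_{k+1}(K),\dots,\Omega_{k+L}(K)$ does. At most $n/L+1$ of the events $\Lambda_0,\dots,\Lambda_{n-1}$ can occur together. By Lemma \ref{escape} ii), $P(\Lambda_k)\geq cL^{-1/2}P(\Omega_k(K))$. Therefore
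\[
\limsup_{n\to\infty}\frac1n\sum_{k<n}P(\Omega_k(K))\leq\frac1{c\sqrt L},
\]
and the left-hand side is zero because $L$ is arbitrary. For $K>K_0$,
\[
P(r_k\leq K_0)\leq P(\Omega_k(K))+P(|z_k|>K-K_0)+P(r_k<1/K)+P(\Pi_k>K).
\]
By Lemmas \ref{lower} and \ref{fast}, the last three terms tend to $0$ as $K\to\infty$, uniformly in $k$. Hence $\frac1n\sum_{k<n}P(r_k\leq K_0)\to0$ for every $K_0$. We conclude with $r_\tau\geq e^{-\mu}r_{\lfloor\tau\rfloor}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}]
Let $T=\log t$. By (\ref{gordin}), $\widetilde Y=Y-G$ is an It\^o process, with $d\widetilde Y=fd\tau+\sigma dw$. Put $Q=\widetilde Y^2-\kappa r^2$. We have $\kappa(r^2)'=2Hqr$ and $2Yf-2Hqr=2Hq^2$. It\^o's formula therefore gives
\begin{equation}\label{dQ}
dQ_\tau=\phi_\tau d\tau+2\sigma\widetilde Y_\tau dw_\tau,\qquad\phi=2Hq^2-2Gf+\sigma^2 .
\end{equation}
We check (\ref{EK}) for $V^T_s=Q_{Ts}/(2\mu\sigma^2T)$. Clearly $V_0^T\to0$.

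\emph{The drift.} Let $\bar\phi=8H\zeta^2-4HG\zeta+\sigma^2$. This process is stationary and ergodic, and (\ref{constants}) gives
\[
E\bar\phi_0=4HE\zeta_0^2+(2H+1)\sigma^2=2(1-H)\sigma^2+(2H+1)\sigma^2=3\sigma^2 .
\]
By Lemma \ref{fast}, $E|\phi_\tau-\bar\phi_\tau|$ is bounded, and it tends to $0$ along every sequence $\tau\to\infty$ on which $E(1\wedge r_\tau^{-1})\to0$. So for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $\tau$,
\[
E|\phi_\tau-\bar\phi_\tau|\leq\varepsilon+C_\varepsilon E(1\wedge r_\tau^{-1}).
\]
Lemma \ref{null} then yields $\frac1T\int_0^{Ts_0}E|\phi_\tau-\bar\phi_\tau|d\tau\to0$. By the ergodic theorem,
\[
D_s^T=\frac1{2\mu\sigma^2T}\int_0^{Ts}\phi_\tau d\tau\longrightarrow\frac{3s}{2\mu}=\delta s
\]
in probability, uniformly on $[0,s_0]$.

\emph{The bracket.} From (\ref{dQ}),
\[
\langle M^T\rangle_s=4\int_0^s\frac{\widetilde Y_{Tu}^2}{(2\mu\sigma)^2T}du .
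\]
Let $\eta=|z|+|G|$. We have
\[
\sup_{[k,k+1]}|z|\leq|z_k|+\int_k^{k+1}(|f_u|+\mu|q_u|)du+\sup_{[k,k+1]}|\beta-\beta_k| ,
\]
so $\sup_{[k,k+1]}\eta$ has bounded moments. A union bound with fourth moments shows that $T^{-1/2}\sup_{[0,Ts_0]}\eta\to0$ in probability. Next, $\big||\widetilde Y|-r\big|\leq\eta$ and $1-\kappa=1/(2\mu)$, so
\[
\Big|Q-\frac{\widetilde Y^2}{2\mu}\Big|=\kappa|\widetilde Y^2-r^2|\leq\eta(2|\widetilde Y|+\eta).
\]
This implies $|\widetilde Y|\leq C(\sqrt{|Q|}+\eta)$, and then
\begin{equation}\label{close}
\bigg|V_s^T-\frac{\widetilde Y_{Ts}^2}{(2\mu\sigma)^2T}\bigg|\leq C\frac{\eta_{Ts}}{\sqrt T}\Big(\sqrt{|V_s^T|}+\frac{\eta_{Ts}}{\sqrt T}\Big).
\end{equation}
This proves (\ref{EK}), so $V^T$ converges in law to the squared Bessel process $V$. By (\ref{close}) and $|Y-\widetilde Y|\leq\eta$, the process $(|Y_{Ts}|/(2\mu\sigma\sqrt T))_{s\geq0}$ converges in law to $\sqrt V$. This is the first assertion.

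\emph{The estimator.} Since $V_1>0$ almost surely, the first assertion and Lemma \ref{fast} i) show that $\sqrt T/r_T$ is tight and $|Y_T|/r_T\to1$ in probability. In particular Lemma \ref{fast} ii) applies along every sequence $T\to\infty$. By (\ref{zq}), with probability tending to one $Y_T\neq0$ and
\[
\sqrt T(t\hth_t-\mu)=\mu\sqrt T\,\frac{q_T}{r_T}=\frac{\zeta_T}\sigma\cdot\frac{2\mu\sigma\sqrt T}{Y_T}+o_P(1).
\]
Let $T'=T-T^{1/4}$. From $dY=fd\tau+d\beta$ we get $\|Y_T-Y_{T'}\|_2=O(T^{1/4})$, so we may replace $Y_T$ by $Y_{T'}$. Since $\zeta$ is a moving average of $dw$, $E(\zeta_T\mid\F_{T'})\to0$ in $L^2$. So we may also replace $\zeta_T$ by $\zeta_T-E(\zeta_T\mid\F_{T'})$. This variable is centered Gaussian and independent of $Y_{T'}$, hence the sign of $Y_{T'}$ does not affect the law of the ratio. Using (\ref{constants}), we conclude that
\[
\sqrt T(t\hth_t-\mu)\law\sqrt{\frac{1-H}{2H}}\frac N{\sqrt{V_1}}=\sqrt{\frac{1-H}{2H\delta}}\frac{N}{\sqrt{V_1/\delta}},
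\]
with $N\sim\mathcal N(0,1)$ independent of $V_1$. This is the second assertion.
\end{proof}

\begin{remark}
As $1<\delta\leq\frac32$, the limiting Bessel process is recurrent. This suggests that $X$ changes sign at arbitrarily large times for $\kappa=\kappa_H$ as well. We have not proved this.
\end{remark}

\subsection{Asymptotic distribution of the LSE at unit gain}
Let $\kappa=1$, and let $\Theta$ be the limit in Theorem \ref{as} iii). An observer who believes that $X$ follows (\ref{OU}) will find the parameter $\Theta$, and will take the noise to be
\[
R_t=X_t-\Theta\int_0^tX_sds .
\]

\begin{theorem}\label{unit}
Let $\kappa=1$. As $t\to\infty$,
\[
\frac{X_t(\hth_t-\Theta)}{2\,\Theta^{1-H}\sqrt{H\Gamma(2H)}}\law\mathcal N(0,1)
\qquad\mbox{and}\qquad
\big(\Theta,(R_{t+u}-R_t)_{u\geq0}\big)\law(\Theta,B')
\]
in $\mathbb R\times C[0,\infty)$, where $B'$ is a fractional Brownian motion of index $H$ independent of $\Theta$.
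\end{theorem}

The first limit is the one that the proof in \cite{BEO} gives for (\ref{OU}), with $\theta$ in place of $\Theta$. The second does not hold because $R$ is close to $B$: by the first limit, the derivative $X_t(\hth_t-\Theta)$ of $R-B$ does not tend to zero.

One lemma is needed. Let $\mathcal E$ be the separable Banach space of continuous functions $x$ on $[0,\infty)$ with $x(u)=o(u)$ at infinity, normed by $\sup_u|x(u)|/(1+u)$. For $\vartheta>0$ and $x\in\mathcal E$, put
\[
Z_\vartheta x(s)=\vartheta\int_0^\infty e^{-\vartheta v}\big(x(s+v)-x(s)\big)dv,\qquad
\Phi_\vartheta x(u)=x(u)-2\vartheta\int_0^uZ_\vartheta x(s)ds .
\]
Both maps are continuous from $(0,\infty)\times\mathcal E$ to $C[0,\infty)$. Write $B^t_u=B_{t+u}-B_t$.

\begin{lemma}\label{allpass}
\begin{itemize}
\item[i)] As $t\to\infty$, $(\Theta,B^t)$ converges in law to $(\Theta,B')$ in $(0,\infty)\times\mathcal E$, with $B'$ as in Theorem \ref{unit}.
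\item[ii)] For every $\vartheta>0$, $\Phi_\vartheta B$ is a fractional Brownian motion of index $H$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{allpass}]
For i) we follow \cite{EN} and \cite[Lemma 6]{BEO}. The pairs $(B,B^t)$ are Gaussian, and they are tight in $\mathcal E\times\mathcal E$ because their marginal laws are fixed. Since $H<1$, $E(B_sB^t_u)\to0$ for all $s,u$. So they converge in law to a pair of independent copies of $B$. As $\Theta$ is a limit in probability of continuous functions of $B$, assertion i) follows.

For ii), recall that $E(B_sB_u)=c\int_{\mathbb R}x_y(s)\overline{x_y(u)}\,|y|^{-1-2H}dy$ with $x_y(u)=e^{iyu}-1$. A direct computation gives
\[
Z_\vartheta x_y(s)=\frac{iy}{\vartheta-iy}e^{iys},\qquad\Phi_\vartheta x_y=-\frac{\vartheta+iy}{\vartheta-iy}\,x_y .
\]
The last multiplier has modulus one. Hence the centered Gaussian process $\Phi_\vartheta B$ has the covariance of $B$.
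\end{proof}

\begin{proof}[Proof of Theorem \ref{unit}]
By (\ref{rate}), the kernel in (\ref{tail}) equals $\Theta e^{-\Theta u}(1+O(e^{-\Theta t/2}))$, uniformly in $u\geq0$. Also $\frac12\xi_t(\xi_t+\xi_\infty)=2\Theta+O(e^{-\Theta t/2})$. Therefore, almost surely,
\begin{equation}\label{error}
X_t(\hth_t-\Theta)=-\tfrac12\xi_t(\xi_t+\xi_\infty)\sqrt{A_t}(\xi_\infty-\xi_t)=-2\Theta\,Z_\Theta B^t(0)+O(te^{-\Theta t/2}).
\end{equation}
For fixed $\vartheta$, the variable $Z_\vartheta B'(0)=\int_0^\infty e^{-\vartheta v}dB'_v$ is centered Gaussian with variance $H\Gamma(2H)\vartheta^{-2H}$ (see \cite[proof of Lemma 2]{BEO}; the case $H=\frac12$ is immediate). The first limit follows from (\ref{error}) and Lemma \ref{allpass} i).

By (\ref{loop}), $R_t=B_t+\int_0^tX_s(\hth_s-\Theta)ds$. Since $Z_\Theta B^{t+s}(0)=Z_\Theta B^t(s)$, integrating (\ref{error}) gives
\[
\sup_{u\geq0}\big|R_{t+u}-R_t-\Phi_\Theta B^t(u)\big|\longrightarrow0\quad\mbox{almost surely}.
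\]
By Lemma \ref{allpass} i), $(\Theta,\Phi_\Theta B^t)$ converges in law to $(\Theta,\Phi_\Theta B')$. By Lemma \ref{allpass} ii), this pair has the same law as $(\Theta,B')$.
\end{proof}

\end{document}
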